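# LEONTIEF OPERATORS AND THE CHAIN RULE FOR SUBDIFFERENTIALS OF VECTOR-VALUED CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## Abstract.

Zowe [11] proved, under compactness assumptions on the order and without any lattice hypothesis, that composition with a positive functional commutes with taking the subdifferential of a convex function on a reflexive Banach space. We ask which positive *operators* have this property. We prove it, in Zowe's setting, for a class of operators defined by finitely many balance equations with feedback, which we call Leontief operators. Among the strictly positive surjections defined on a space with a simple polyhedral cone there are no others. Equivalently, such a surjection has the property if and only if it preserves order intervals and every two-dimensional face with at least five sides changes only by homothety from one fibre to the next. On the real symmetric matrices with the semidefinite order, the only nonzero positive surjections with the property are the functionals and the order isomorphisms.

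## 1. Introduction and notations.

All vector spaces are real, Hausdorff and locally convex. The spaces $Y$ and $Z$ are ordered by closed convex cones $C$ and $D$ containing no line. We write $C'$ for the dual cone, $D^\circ$ for the interior of $D$, and $[u,v]$ for order intervals. A *face* of $C$ is a convex subcone $G$ such that $[0,u]\subset G$ for all $u\in G$.

By $f$ we always mean a convex function from a convex set $K\subset X$ into $Y$ which is continuous, for the weak topology of $Y$, at an interior point $x_0$ of $K$. Its subdifferential is

$$\partial f(x_0)=\{T\in\mathscr L(X,Y): T(x-x_0)\le f(x)-f(x_0)\text{ for all }x\in K\}.$$

Every ordered space of finite dimension satisfies the condition

(1.1) *$C'$ has an interior point for the Mackey topology, and the order intervals of $Y$ are relatively weakly compact.*

Our starting point is the following result of Zowe [11, Theorems 3.3 and 3.4 and the note added in proof].

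(1.2) *Let $X$ be a reflexive Banach space and let $Y$ satisfy* (1.1). *Then $\partial f(x_0)$ is nonempty, convex and compact for pointwise weak convergence, and $y'\circ\partial f(x_0)=\partial(y'\circ f)(x_0)$ for every $y'\in C'$.*

We want to replace $y'$ by a positive operator $A\in\mathscr L(Y,Z)$. Let us say that $A$ *obeys the chain rule on $X$* if

$$A\circ\partial f(x_0)=\partial(A\circ f)(x_0)\quad\text{for all }f\text{ and }x_0. \tag{1.3}$$

The inclusion $\subset$ always holds. For $Z=\mathbb R^2$ with its usual order, (1.3) says that subgradients of two scalarizations of $f$ can be lifted to one and the same subgradient of $f$.

A necessary condition is that $A$ be *interval preserving*: $A[0,u]=[0,Au]$ for all $u\in C$. Order complete vector lattices are the setting of Valadier [8]. There Kusraev's disintegration theorem gives the chain rule for sublinear functions whenever $A$ is interval preserving and order continuous (see [5, chapter 4]). For spaces that are not lattices, the existence of subgradients was studied further by Fel'dman [3], Borwein [2] and Németh [6]. We know of no description of the operators satisfying (1.3) in that setting. Interval preservation turns out to be insufficient already for operators from $\mathbb R^4$ onto $\mathbb R^2$.

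The relevant class is the following. Let $Y_1,\dots,Y_k$ $(k\ge0)$ be ordered spaces satisfying (1.1). Let $y_j'$ be a positive continuous functional on $Y_j$, and $\eta_j$ a positive continuous functional on $Y_1\times\dots\times Y_k\times Z$. Give

$$M=\{(y_1,\dots,y_k,z):\ \langle y_j,y_j'\rangle=\eta_j(y_1,\dots,y_k,z),\ j=1,\dots,k\} \tag{1.4}$$

the order and topology of the product. We call $A$ a *Leontief operator* if it is the last component of a topological order isomorphism of $Y$ onto such a space $M$.

For coordinatewise orders, equations of the form (1.4) are the Leontief substitution systems of linear programming [9]: the output of sector $j$ equals the demand made by all sectors and by $z$. Positive functionals correspond to $k=1$, $Z=\mathbb R$, $\eta_1(y_1,z)=z$.

We prove three theorems.

* Leontief operators obey the chain rule on reflexive Banach spaces (theorem 3.1).
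* The converse holds if $C$ is a simple polyhedral cone and $A$ is onto and *strictly positive*, that is, $C\cap\ker A=\{0\}$ (theorem 3.2).
* For the semidefinite order only the obvious surjections obey the chain rule (theorem 4.1).

We do not obtain a classification for arbitrary cones.

The first theorem combines (1.2) with a fixed point argument. For the second we inscribe ellipses in a fibre of $A$ and attach to each of them a sublinear function on $\mathbb R^3$. If an ellipse touches five sides of a polygonal face, the chain rule forces these sides to move by a homothety when the fibre varies. Only quadrilaterals remain free to change shape. A decomposition of simple polytopes along their quadrilaterals then produces the sectors of (1.4).

## 2. Auxiliary propositions.

In this section $Y$ and $Z$ have finite dimension, $Y=C-C\neq\{0\}$, and $A$ is positive and onto. The *fibre* over $z\in D$ is

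$$F(z)=\{y\in C: Ay=z\}.$$

It is compact if $A$ is strictly positive. We fix $d\in D^\circ$.

PROPOSITION 2.1. *If $A$ obeys the chain rule on some $\mathbb R^n$, $n\ge1$, then $A$ is interval preserving. If $A$ is interval preserving, then it maps faces of $C$ onto faces of $D$, and $A(C)=D$.*

PROOF. Let $u\in C$, $z\in[0,Au]$ and $p(x)=\max(x_1,0)u$. Then $x\mapsto x_1z$ belongs to $\partial(A\circ p)(0)$. If $T\in\partial p(0)$ lifts it, then $T(1,0,\dots,0)$ lies in $[0,u]$ and is mapped to $z$.

The assertion on faces is immediate. Finally, every $z\in D$ is of the form $Au-Av$ with $u,v\in C$, and so lies in $[0,Au]=A[0,u]$. ∎

The next proposition is the source of all further restrictions.

PROPOSITION 2.2. *Let $A$ be strictly positive and obey the chain rule on $\mathbb R^3$. Let $c:\mathbb R^2\to C$ be a homogeneous quadratic map with $Ac(x)=|x|^2d$. Then for every linear $L_0:\mathbb R^2\to Z$ there is a linear $L:\mathbb R^2\to Y$ such that $AL=L_0$ and*

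$$\langle Lx,y'\rangle=0\quad\text{whenever } y'\in C' \text{ and } \langle c(x),y'\rangle=0 .$$

PROOF. After scaling $L_0$ we may assume $L_0x\le|x|d$ for all $x$. Put $u=c(1,0)+c(0,1)$ and $x^\perp=(-x_2,x_1)$. Then $c(x)+c(x^\perp)=|x|^2u$, so $c(x)\le|x|^2u$. On $\mathbb R^2\times\mathbb R$ define

$$p(x,t)=\frac{c(x)}{s}+(s-t)u,\qquad s=\max(t,|x|),$$

where the quotient is $0$ if $s=0$.

For $y'\in C'$ the function $\langle c(x)/s+su,y'\rangle$ is convex on the cone $\{(x,s):s\ge|x|\}$, and it is nondecreasing in $s$ there. Since $\max(t,|x|)$ is convex, $y'\circ p$ is convex. Hence $p$ is convex and continuous, and $p(0)=0$.

Let $0<\varepsilon\le1$. From $|x|^2/s\ge2\varepsilon|x|-\varepsilon^2s$ and $Au=2d$ we get

$$Ap(x,t)\ge(2\varepsilon|x|-\varepsilon^2t)d\ge 2\varepsilon L_0x-\varepsilon^2td .$$

By the chain rule, $p$ has a linear minorant $2\varepsilon L_\varepsilon x-\varepsilon^2ty_\varepsilon$ with $AL_\varepsilon=L_0$ and $Ay_\varepsilon=d$. Taking $t=1/\varepsilon$ gives

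$$2L_\varepsilon x\le y_\varepsilon+c(x)\qquad\text{for } |x|\le1/\varepsilon .$$

For $x=0$ this shows that $y_\varepsilon$ lies in the compact set $F(d)$. Applied to $\pm x$, it then shows that $L_\varepsilon$ is bounded.

A cluster point $(L,y)$ as $\varepsilon\to0$ satisfies $AL=L_0$ and $2Lx\le y+c(x)$ for all $x$. If $\langle c(x),y'\rangle=0$, we obtain $2\tau\langle Lx,y'\rangle\le\langle y,y'\rangle$ for all real $\tau$. So $\langle Lx,y'\rangle=0$. ∎

We need many ellipses touching five sides of a polygon. We find them by a variant of the familiar lifting construction of Delaunay subdivisions.

Let $s_1,\dots,s_r$ be the functionals defining the facets of a pointed polyhedral cone with nonempty interior in a space $W$ of dimension three. Call $I\subset\{1,\dots,r\}$ a *contact set* if $|I|\ge5$ and there is a linear isomorphism $\Theta$ of $W'$ onto the symmetric $2\times2$ matrices such that all $\Theta s_i$ are positive semidefinite and those with $i\in I$ have rank one.

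LEMMA 2.3. *If $r\ge5$, there is a family of contact sets covering $\{1,\dots,r\}$ in which any two members are joined by a chain whose consecutive members have at least four common elements.*

PROOF. Let the facets of $s_{r-1}$ and $s_r$ meet in the ray through $v\neq 0$. Normalize so that $s_i(v)=1$ for $i\le r-2$, choose $\omega\in W'$ with $\omega(v)=1$, and write

$$s_i=a_is_{r-1}+b_is_r+\omega,\qquad p_i=(a_i,b_i)\qquad(i\le r-2).$$

The $s_i$ span distinct extreme rays of the dual cone. Therefore

(2.1) *no $p_i$ dominates, coordinatewise, a convex combination of the others.*

In particular $(a_i-a_j)(b_i-b_j)<0$ for $i\ne j$, and the $p_i$ are the vertices of a convex polygon.

The lower boundary of the convex hull of the points $(a_i,b_i,a_ib_i)$ projects onto a subdivision of this polygon into convex cells. Every $p_i$ is a vertex of a cell, and any two cells are joined by a chain of cells with common edges. It suffices to show that the vertices of a cell, together with $r-1$ and $r$, form a contact set.

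For a given cell there are numbers $a_0,b_0,\rho$ such that

$$(a_i-a_0)(b_i-b_0)\ge\rho\qquad(i\le r-2),$$

with equality at the vertices of the cell, of which there are at least three. If $\rho\le0$, two of these would lie on one increasing branch of a hyperbola, or on one horizontal or vertical line. This is excluded, so $\rho>0$.

As the $p_i$ are pairwise incomparable, either all of them lie to the north-east of $(a_0,b_0)$ or all lie to the south-west. The south-western branch of the hyperbola is strictly concave, so three points on it would violate (2.1). Hence $a_i>a_0$ and $b_i>b_0$ for all $i$. Now take

$$\Theta s_{r-1}=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad \Theta s_r=\begin{pmatrix}0&0\\0&1\end{pmatrix},\quad \Theta\omega=\begin{pmatrix}-a_0&\sqrt\rho\\ \sqrt\rho&-b_0\end{pmatrix}.\qquad ∎$$

Suppose now that $C$ is polyhedral and that $A$ is strictly positive and interval preserving. Let $z\in D^\circ$. By proposition 2.1, a face $G$ of $C$ meets $F(z)$ if and only if $A(G)=D$. In that case the relative interior of $G$ meets $F(z)$ too. Consequently

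(2.2) *for every $z\in D^\circ$, the map $G\mapsto G\cap F(z)$ is a bijection from the faces with $A(G)=D$ onto the nonempty faces of $F(z)$, and it lowers dimensions by $\dim Z$.*

Thus all these fibres have the same face lattice, and we may speak of *corresponding faces*. By a *homothet* of a set $Q$ we mean a translate of $\lambda Q$ with $\lambda>0$.

PROPOSITION 2.4. *Let $C$ be polyhedral, and let $A$ be strictly positive and obey the chain rule on $\mathbb R^3$. If $Q$ is a two-dimensional face of $F(d)$ with at least five sides, then the corresponding face of every $F(z)$, $z\in D^\circ$, is a homothet of $Q$.*

PROOF. Write $Q=G\cap F(d)$ as in (2.2). The space

$$W=\{y\in\operatorname{span}G: Ay\in\mathbb Rd\}$$

has dimension three and is spanned by $Q$. Choose $s_1,\dots,s_r\in C'$ defining the sides of $Q$. By (2.2) they also define the sides of $G\cap F(z)$. Fix $y_0\in G\cap F(z)$.

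Let $I$ be a contact set for the cone generated by $Q$, with isomorphism $\Theta$. Define $c(x)\in W$ by $\langle c(x),w'\rangle=x^{\mathsf T}(\Theta w')x$. For $x\ne0$ this is a nonzero element of that cone. After a linear change of the variable $x$ we may therefore assume $Ac(x)=|x|^2d$. For $i\in I$ write $\Theta s_i=\xi_i\xi_i^{\mathsf T}$. The vectors $\xi_i$ are pairwise nonproportional, and $s_i(c(\xi_i^\perp))=0$.

For $\nu=1,2$ let $L_\nu$ be the lifting of $x\mapsto x_\nu z$ given by proposition 2.2. Every element of $C'$ that vanishes on $G$ vanishes on the range of $L_\nu$, so this range lies in $\operatorname{span}G$. Hence $x_\nu y_0-L_\nu x\in W$, and we can define cubic forms

$$g_\nu(\xi)=\big\langle x_\nu y_0-L_\nu x,\ \Theta^{-1}(\xi\xi^{\mathsf T})\big\rangle,\qquad x=\xi^\perp .$$

The map $g=(g_1,g_2)$ satisfies $g(\xi_i)=s_i(y_0)\,\xi_i^\perp$ for $i\in I$.

The binary quartic $\xi\cdot g(\xi)$ thus vanishes in five different directions, and so it is zero. It follows that $g(\xi)=h(\xi)\xi^\perp$ with a quadratic form $h$. We can write $h(\xi)=\langle w,\Theta^{-1}(\xi\xi^{\mathsf T})\rangle$ for some $w\in W$. Then

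$$s_i(w)=s_i(y_0)\qquad(i\in I).$$

Any three of the $s_i$ are linearly independent on $W$. By lemma 2.3, a single $w$ therefore serves for all $i=1,\dots,r$. Let $Aw=\lambda d$. Translation by $w-y_0$ carries $G\cap F(z)$ onto

$$\{y\in W: Ay=\lambda d,\ s_1(y)\ge0,\dots,s_r(y)\ge0\}.$$

Since this set is a polygon, $\lambda>0$ and the set equals $\lambda Q$. ∎

The rest of this section concerns an arbitrary simple polytope $F$ of dimension $m\ge1$. Propagating homotheties from face to face is an idea of Shephard [7]. The result we aim at is related to the known fact that a simple polytope whose 2-faces have at most four sides is combinatorially a product of simplices (see [10]).

Let $F$ be given in its affine hull by $s_i\ge0$, $i=1,\dots,N$, with one affine function for each facet. Each vertex lies on $m$ facets and $m$ edges, and each of these facets omits exactly one of these edges. Any $r$ of the edges at a vertex span a face of dimension $r$. The graph of every face is connected.

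For a face $Q$ of dimension at least one we use the following notation.

* $P(Q)$ is the set of facets that meet $Q$ without containing it.
* $\mathscr D(Q)$ is the space of those $\alpha\in\mathbb R^N$ which are supported on the facets meeting $Q$ and satisfy $\sum\alpha_is_i=0$ on $F$.
* $\mathscr H(Q)\subset\mathscr D(Q)$ is the sum of the spaces $\mathscr D(B)$, taken over the 2-faces $B\subset Q$ with at least five sides.

We call $Q$ *rigid* if $\mathscr H(Q)=\mathscr D(Q)$.

The $m+1$ functions $s_i$ whose facets meet an edge $e$ form a basis of the affine functions. Hence

$$\dim\mathscr D(Q)=|P(Q)|-\dim Q-1. \tag{2.3}$$

So all edges are rigid, and so are all 2-faces except the quadrilaterals. Moreover there is a unique $\chi_e\in\mathbb R^N$, supported on the facets meeting $e$, with $\sum_i\chi_{e,i}s_i=1$. Evaluation at the end points of $e$ shows that $\chi_{e,i}\ne0$ for $i\in P(e)$.

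Call two edges of $Q$ *congruent in $Q$* if $\chi_e-\chi_{e'}\in\mathscr H(Q)$. The edges of a rigid face contained in $Q$ are all congruent in $Q$. In particular, two adjacent edges that are not congruent span a quadrilateral.

LEMMA 2.5. *If all edges of $Q$ at one vertex are congruent in $Q$, then $Q$ is rigid.*

PROOF. If $e,e'$ are adjacent sides of a quadrilateral $B$, then $\chi_e$ and $\chi_{e'}$ have different supports. Their difference therefore spans the line $\mathscr D(B)$. It follows that whenever two adjacent edges of $Q$ are congruent, so are all sides of the 2-face they span. Thus the hypothesis passes from a vertex to its neighbours, and all edges of $Q$ are congruent.

Let $b\in\mathbb R^N$ be orthogonal to $\mathscr H(Q)$. Then $\langle\chi_e,b\rangle$ has the same value $\lambda$ for all edges of $Q$. Choose a linear functional $\varphi$ on the affine functions with $\varphi(s_i)=b_i$ for the facets meeting one fixed edge of $Q$. Then $\varphi(1)=\lambda$, so

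$$\sum_i\chi_{e,i}\,(\varphi(s_i)-b_i)=0$$

for every edge $e$ of $Q$. If $\varphi(s_i)=b_i$ for the facets through one end point of $e$, this equation gives the same at the other end point. Hence $\varphi(s_i)=b_i$ for all facets meeting $Q$, and $b$ is orthogonal to $\mathscr D(Q)$. ∎

By lemma 2.5, two rigid faces with a common edge span a rigid face. Therefore the maximal rigid faces through a vertex partition the edges at that vertex.

LEMMA 2.6. *Let $R$ be a maximal rigid face, $v$ a vertex of $R$, and $e=[v,v']$ an edge not contained in $R$. Let $i_0$ be the facet through $v$ that omits $e$. Then there is a maximal rigid face $R'$ through $v'$ with*

$$P(R')=P(R),\qquad \mathscr D(R')=\mathscr D(R),$$

*and $\alpha_{i_0}=0$ for all $\alpha\in\mathscr D(R)$.*

PROOF. Let $Q$ be the face spanned by $R$ and $e$. It is not rigid. Let $i_1$ be the facet through $v'$ that omits $e$, and let $R'$ be its intersection with $Q$.

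At each vertex $w$ of $R$ exactly one edge $[w,w^*]$ of $Q$ leaves $R$. By lemma 2.5 it is not congruent in $Q$ to the edges of $R$. So it spans a quadrilateral with every edge $[w,w_1]$ of $R$. The fourth side $[w^*,w_1^*]$ of this quadrilateral shows that $[w,w^*]$ and $[w_1,w_1^*]$ end on the same new facet. By connectedness this facet is always $i_1$.

Thus the facets through $w^*$ are those through $w$, with $i_0$ replaced by $i_1$. The points $w_1^*$ exhaust the neighbours of $w^*$ in $R'$. Hence $Q$ is combinatorially a prism with disjoint bases $R$ and $R'$, and

$$P(R')=P(R),\qquad P(Q)=P(R)\cup\{i_0,i_1\}.$$

By (2.3), $\dim\mathscr D(Q)=\dim\mathscr D(R)+1$. From $\mathscr D(R)\subset\mathscr H(Q)\subsetneq\mathscr D(Q)$ we conclude that $\mathscr H(Q)=\mathscr D(R)$.

Let $B$ be a 2-face of $R$ with at least five sides, $B'$ its copy in $R'$, and $\alpha\in\mathscr D(B')$. Then $\alpha_{i_0}=0$, since the facet $i_0$ misses $R'$. Also $\alpha_{i_1}=0$, since $\alpha\in\mathscr H(Q)=\mathscr D(R)$. Hence $\mathscr D(B')\subset\mathscr D(B)$, and equality holds by (2.3).

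It follows that $\mathscr H(R')=\mathscr H(R)=\mathscr D(R)$, and that the coordinate $i_0$ vanishes on this space. By (2.3) the space has the dimension of $\mathscr D(R')$. So $R'$ is rigid and $\mathscr D(R')=\mathscr D(R)$.

Finally let $R''\supset R'$ be a maximal rigid face. It does not contain $e$, for otherwise it would contain $Q\supsetneq R$. Apply what has been proved so far to $R''$ and $e$. This gives a rigid face of dimension $\dim R''$ containing $R$. By the maximality of $R$ we get $R''=R'$. ∎

PROPOSITION 2.7. *There are a partition $P_1,\dots,P_k$ of the facets of $F$ and subspaces $\mathscr H_j\subset\mathscr H(F)$, with $\mathscr H_j$ supported on $P_j$, such that*

$$\sum_j\dim\mathscr H_j=N-m-k,\qquad \sum_{i\in P_j}s_i>0\ \text{ on } F\quad(j=1,\dots,k).$$

PROOF. Let $R_1,\dots,R_k$ be the maximal rigid faces through a vertex, and put $P_j=P(R_j)$, $\mathscr H_j=\mathscr D(R_j)$. By lemma 2.6 the family of pairs $(P_j,\mathscr H_j)$ does not depend on the vertex, and $\mathscr H_j$ is supported on $P_j$.

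Given a facet, choose the vertex on it. The facet omits exactly one edge there, so it belongs to exactly one $P_j$. The dimension formula now follows from (2.3) and $\sum\dim R_j=m$.

No vertex lies on all facets of $P_j$, because the face $R_j$ through that vertex has dimension at least one. This gives the last inequality. ∎

## 3. Main theorems.

In the first theorem the dimensions are arbitrary.

THEOREM 3.1. *Every Leontief operator obeys the chain rule on every reflexive Banach space.*

PROOF. We may assume that $Y$ is the space $M$ of (1.4). Write $f=(f_1,\dots,f_k,A\circ f)$ and fix $S\in\partial(A\circ f)(x_0)$. By (1.2) the set

$$\mathscr K=\partial f_1(x_0)\times\dots\times\partial f_k(x_0)$$

is nonempty, convex, and compact for pointwise weak convergence.

Let $T=(T_1,\dots,T_k)\in\mathscr K$. Since $\eta_j$ is positive and $f$ takes its values in $M$, we have for all $x\in K$

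$$\eta_j\circ(T,S)(x-x_0)\le\eta_j(f(x)-f(x_0))=\langle f_j(x)-f_j(x_0),y_j'\rangle .$$

Thus $\eta_j\circ(T,S)\in\partial(y_j'\circ f_j)(x_0)$. By (1.2) again, the convex set

$$\Phi(T)=\{\tilde T\in\mathscr K:\ y_j'\circ\tilde T_j=\eta_j\circ(T,S),\ j=1,\dots,k\}$$

is nonempty. The graph of $\Phi$ is closed.

A correspondence with closed graph and nonempty convex values, from a nonempty compact convex subset of a locally convex space into itself, has a fixed point [4]. If $T\in\Phi(T)$, then $(T,S)$ maps $X$ into $M$. It is a subgradient of $f$ at $x_0$ whose last component is $S$. ∎

A polyhedral cone is *simple* if each nonzero face of codimension $r$ lies in exactly $r$ facets. Lattice cones are simple, and so is every pointed cone cut out by finitely many half-spaces in general position.

THEOREM 3.2. *Let $Y=C-C$ have finite dimension, let $C$ be polyhedral, and let $A:Y\to Z$ be strictly positive and onto. Suppose that $C$ is simple, or that $F(d)$ is a simple polytope for some $d\in D^\circ$. (The latter is automatic if $\dim\ker A\le2$.) Then the following are equivalent:*

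(a) *$A$ obeys the chain rule on every reflexive Banach space;*

(b) *$A$ obeys the chain rule on $\mathbb R^3$;*

(c) *$A$ is interval preserving, and corresponding 2-faces of the fibres $F(z)$, $z\in D^\circ$, are homothets of each other whenever they have at least five sides;*

(d) *$A$ is a Leontief operator.*

PROOF. The implication (a)⇒(b) is trivial. Propositions 2.1 and 2.4 give (b)⇒(c), and theorem 3.1 gives (d)⇒(a).

Assume (c) and put $m=\dim\ker A$. If $m=0$, then $A$ is an order isomorphism and we take $k=0$. Let $m\ge1$. By (2.2), under either hypothesis $F=F(d)$ is a simple polytope of dimension $m$.

Let $s_1,\dots,s_N\in C'$ define those facets of $C$ which $A$ maps onto $D$. They correspond to the facets of $F$. Every other facet of $C$ is mapped into the boundary of $D$, and so is defined by a functional $z'\circ A$ with $z'\in D'$. Therefore

$$J=(s_1,\dots,s_N,A):Y\to\mathbb R^N\times Z$$

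is an order isomorphism onto its range. We shall describe this range by equations of the form (1.4).

First we show that

$$\sum_i\alpha_is_i=0\ \text{ on all of } Y\qquad\text{for }\alpha\in\mathscr H(F). \tag{3.1}$$

It suffices to consider $\alpha\in\mathscr D(B)$, where $B$ is a 2-face with at least five sides. The functional $\sum\alpha_is_i$ vanishes on $\operatorname{span}F=A^{-1}(\mathbb Rd)$. For $z\in D^\circ$, the face of $F(z)$ corresponding to $B$ has the form $\lambda B+y_z$, and $Ay_z=z-\lambda d$. If the facet $i$ meets $B$, then $s_i$ has minimum $0$ on both polygons, so $s_i(y_z)=0$. The vectors $y_z$ together with $A^{-1}(\mathbb Rd)$ span $Y$. This proves (3.1).

Take $P_j$ and $\mathscr H_j$ from proposition 2.7. Let $Y_j$ be the orthogonal complement of $\mathscr H_j$ in $\mathbb R^{P_j}$, ordered coordinatewise, and let $y_j'$ be the sum of the coordinates. By (3.1), $J$ maps $Y$ into $Y_1\times\dots\times Y_k\times Z$.

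The balance equations are formed like Batyrev's primitive relations [1]. Let $v$ be a vertex at which $\sum_{i\in P_j}s_i$ attains its minimum $\gamma_j>0$ on $F$. By linear programming duality there are $\mu_{ji}\ge0$, nonzero only for facets through $v$, and $z_j'\in Z'$ such that

$$\sum_{i\in P_j}s_i=\sum_{i=1}^N\mu_{ji}s_i+z_j'\circ A,\qquad \langle d,z_j'\rangle=\gamma_j. \tag{3.2}$$

The smallest face of $C$ containing $v$ is mapped onto $D$, and $\sum_i\mu_{ji}s_i$ vanishes on it. Hence $z_j'\in D'$, and

$$\eta_j(t,z)=\sum_i\mu_{ji}t_i+\langle z,z_j'\rangle$$

is a positive functional. With these data, (3.2) says that $J(Y)\subset M$.

It remains to compare dimensions. Fix $y\in F$. Let $t^l\in Y_1\times\dots\times Y_k$ have the coordinates $s_i(y)$ for $i\in P_l$, and $0$ elsewhere. Consider the $k\times k$ matrix with entries

$$\sum_{i\in P_j}t^l_i-\sum_i\mu_{ji}t_i^l .$$

Its off-diagonal entries are nonpositive, and its $j$-th row has the sum $\gamma_j>0$. So it is strictly diagonally dominant and hence invertible. The $k$ equations defining $M$ are therefore independent, and

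$$\dim M=N-(N-m-k)+\dim Z-k=\dim Y.$$

Thus $J(Y)=M$. ∎

REMARK. Under the hypotheses of theorem 3.2 there are two extreme cases. If no 2-face of the fibres has more than four sides, the chain rule is equivalent to interval preservation. This is what happens for lattice cones. If no 2-face is a quadrilateral, then $F$ is rigid by lemma 2.5. There is then only one sector, and the chain rule forces all fibres over $D^\circ$ to be homothetic.

REMARK. Simplicity was used only for (c)⇒(d). We do not know whether (a) implies (d) for all polyhedral cones, for general closed cones, or without strict positivity.

## 4. The cone of positive semidefinite matrices.

For the semidefinite order the answer can be given without assuming strict positivity. Here (1.2) admits no nontrivial extension to operators.

THEOREM 4.1. *Let $Y$ be the space of real symmetric $n\times n$ matrices, ordered by the positive semidefinite cone, and let $A:Y\to Z$ be positive and onto. Then $A$ obeys the chain rule on $\mathbb R^2$ if and only if $\dim Z\le1$ or $A$ is an order isomorphism. In these cases it obeys the chain rule on every reflexive Banach space.*

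PROOF. Sufficiency follows from (1.2). Conversely, let $A$ obey the chain rule on $\mathbb R^2$. By proposition 2.1 it is interval preserving and $A(C)=D$. So it is an order isomorphism if it is injective. We assume that $A$ is not injective and that $\dim Z\ge2$, and derive a contradiction.

Put $a(v)=A(vv^{\mathsf T})$. Each $a(v)$ is zero or spans an extreme ray of $D$. For a subspace $L\subset\mathbb R^n$, let $Y_L$ consist of the matrices in $Y$ with range in $L$.

If $L$ is a plane, $A$ cannot have rank two on $Y_L$. Indeed, in that case all $a(v)$, $v\in L$, would lie on two rays, and $a$ would vanish on at most one line. The remaining lines of $L$ form a connected set, so only one of the rays would occur. Thus $A$ is either injective on $Y_L$ or has rank at most one there.

There are independent vectors $v,w$ with $a(v)\ne0$ and $a(w)\in\mathbb R_+a(v)$. This is clear if $a(w)=0$ for some $w\ne0$. Otherwise write a nonzero element of $\ker A$ as $y^+-y^-$, where $y^\pm\in C$ have orthogonal ranges. Both parts are nonzero. Choose $0\ne vv^{\mathsf T}\le y^+$, then $y\in[0,y^-]$ with $Ay=a(v)$, and finally $0\ne ww^{\mathsf T}\le y$.

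Choose $u$ with $a(u)\notin\mathbb Ra(v)$. Since $A$ has rank one on $Y_{\operatorname{span}(v,w)}$, the space $V=\operatorname{span}(u,v,w)$ has dimension three. For $L=\operatorname{span}(u,v)$, the operator $A$ is injective on $Y_L$. The faces $C\cap Y_V$ and $C\cap Y_L$ have the same image, namely the face generated by $a(u)+a(v)$. Hence

$$B=(A|Y_L)^{-1}\circ(A|Y_V)$$

is a positive projection of $Y_V$ onto $Y_L$. It sends matrices of rank one to matrices of rank at most one.

In the basis $u,v,w$ write $B(xx^{\mathsf T})=(q_{ij}(x))_{i,j\le2}$. Then $q_{11}q_{22}=q_{12}^2$, and $q_{ij}(x)=x_ix_j$ when $x_3=0$. So $q_{11}$ and $q_{22}$ are coprime. Unique factorization gives $q_{ij}=l_il_j$ with $l_i=x_i+\gamma_ix_3$. In the coordinates $l_1,l_2,x_3$, therefore, $B$ assigns to a $3\times3$ matrix its upper left $2\times2$ block.

For $x=r(\cos\theta,\sin\theta)$ put

$$p(x)=r\begin{pmatrix}1&0&\tfrac13\cos2\theta\\ 0&1&-\tfrac13\sin2\theta\\ \tfrac13\cos2\theta&-\tfrac13\sin2\theta&1\end{pmatrix}\in Y_V,\qquad Sx=r\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix}\in Y_L .$$

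Since $p+\partial_\theta^2p$ is positive semidefinite, $p$ is sublinear. The map $S$ is linear and $S\le B\circ p$. Hence $A\circ S\in\partial(A\circ p)(0)$.

Let $T\in\partial p(0)$ lift $A\circ S$. From $-p(-x)\le Tx\le p(x)$ we see that $T$ takes its values in $Y_V$, and so $B\circ T=S$. The positive semidefinite form $p(x)-Tx$ vanishes at the vector $(\cos\frac\theta2,\sin\frac\theta2,0)$. This vector therefore lies in its kernel. For $r=1$ the third row gives

$$\tfrac13\cos\tfrac{5\theta}2=(Tx)_{31}\cos\tfrac\theta2+(Tx)_{32}\sin\tfrac\theta2\qquad\text{for all }\theta .$$

As $T$ is linear, the right side contains only the frequencies $\frac12$ and $\frac32$. This is the desired contradiction. ∎

## 5. Simultaneous lifting of two subgradients.

We return to the case $Z=\mathbb R^2$. Let $B_1,B_2\subset\mathbb R^m$ be polytopes whose sum has dimension $m$. Order $Y=\mathbb R^m\times\mathbb R^2$ by

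$$C=\{(u,z_1,z_2):\ z_1,z_2\ge0,\ u\in z_1B_1+z_2B_2\},$$

and let $y_1',y_2'$ be the last two coordinates. The operator $A=(y_1',y_2')$ is strictly positive and interval preserving, and its fibres are the sets $z_1B_1+z_2B_2$.

Up to isomorphism, every strictly positive interval preserving operator from a space with a generating polyhedral cone onto $\mathbb R^2$ has this form. Indeed, interval preservation gives $F(z+\tilde z)=F(z)+F(\tilde z)$.

Each face of $B_1+B_2$ is uniquely a sum $Q_1+Q_2$ of faces of $B_1$ and $B_2$. The corresponding faces of the other fibres are $z_1Q_1+z_2Q_2$. Comparing support functions, we see that these are all homothetic if and only if $Q_1$ and $Q_2$ are homothetic or one of them is a point. Theorem 3.2 now yields

THEOREM 5.1. *Let $B_1+B_2$ be simple. Then the following are equivalent:*

(a) *for every $f$ on a reflexive Banach space and all $x_j'\in\partial(y_j'\circ f)(x_0)$, $j=1,2$, there is a $T\in\partial f(x_0)$ with $y_1'\circ T=x_1'$ and $y_2'\circ T=x_2'$;*

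(b) *for every 2-face $Q_1+Q_2$ of $B_1+B_2$ with at least five sides, $Q_1$ and $Q_2$ are homothetic or one of them is a point.*

*If* (b) *fails, then* (a) *fails for some convex function on $\mathbb R^3$.*

REMARK. Let $m=2$, so that $Y=\mathbb R^4$, and let $B_1$ be the triangle with vertices $(0,0)$, $(1,0)$, $(0,1)$.

If $B_2$ has the vertices $(0,0)$, $(1,0)$, $(0,2)$, the sum is a quadrilateral. Any two scalar subgradients can then be lifted together, although $Y$ is not a lattice and the fibres are not homothetic.

If $B_2=-B_1$, the sum is a hexagon and $C$ is a cone over an octahedron. Each of the two subgradients can still be lifted by (1.2), and $A$ preserves intervals. In general, however, there is no common lifting.
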